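# Participatory Funding Coordination: A Logarithmic Barrier to Contribution Incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A donor can pledge her money to a coordination platform, or wait for its decision and then pay for what is still missing. A mechanism has *return* $\rho$ if a dollar pledged is always at least as good for her as $\rho$ dollars spent afterwards. When projects can absorb unlimited money, the Nash product rule is known to have return 1. We prove that when the $m$ projects have funding targets, every mechanism has return at most $(1+o(1))/\ln m$. This holds with unit costs, equal budgets, truthful approvals and randomization, and it uses no fairness or efficiency axiom. The bound is tight, including its leading constant, for lotteries over indivisible projects and for deterministic mechanisms that may fund projects partially. The matching rules charge donors only for projects they approve, and assume that uncharged money is not spent again. With partial funding, a nearly optimal return is also compatible with a polylogarithmic approximation of the core. The optimal return of deterministic mechanisms for indivisible projects remains open.

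## 1 Introduction

Suppose a university lists projects for its alumni to support, each with a price. A donor can tell the platform which projects she likes and hand over her money. She can also stay out, see what the others have funded, and pay directly for one of her remaining projects. If staying out serves her better, the platform will lose her.

The same choice arises in a shared house. A resident can join the common fund, or let the others shop first and then buy whatever she still wants. A sound procedure should make joining as good as moving last, and it should do so for everyone at once.

Without project costs, this is possible. Brandl et al. (2022) proved that under the Nash product rule, each contributed dollar raises the contributor's utility by at least a dollar. Aziz and Ganguly (2021) introduced *Participatory Funding Coordination* (PFC) to handle projects with costs, and asked which participation, fairness and efficiency requirements can be met there. Their participation axioms compare an agent's utility with her payment, or with what she could buy in isolation. A donor who stays out, however, also enjoys everything that the others fund. We ask how much of the guarantee of Brandl et al. survives against this outside option.

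**Contributions.** Our main result answers this question asymptotically.

> **Theorem.** Consider PFC with $m$ projects, where uncharged money is not spent again. The best return of a mechanism that may use lotteries is $(1+o(1))/\ln m$. The same holds when projects can be funded partially up to their costs, and in that case no lottery is needed.

The impossibility (Proposition 1) needs only the budget constraint, so no constant return is achievable even as the designer's sole objective. It also holds for divisible projects, so its cause is that projects can be *completed*. The matching rules (Propositions 2 and 3) allow arbitrary costs and budgets, run in polynomial time, and are implementable in every realization. Equivalently, a sponsor who wants full pledges to be a dominant strategy must be ready to multiply the pledged money by $(1+o(1))\ln m$, and this suffices.

We then turn to the gains from coordination. With partial funding, one rule has a $1-3\varepsilon$ fraction of the optimal return, asymptotically, and lies in the core up to factors $O(\log^2 m)$ in budget and $2/\varepsilon$ in utility (Proposition 4). For indivisible projects that no donor can afford alone, a deterministic rule has return 1. It approximates the core within factors depending only on the spread of the costs (Proposition 5).

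## 2 Related Work

The closest work is that of Brandl et al. (2022). For approval preferences without funding targets, return 1 is their *contribution incentive-compatibility*. Aziz, Bogomolnaia and Moulin (2019) study participation in the same uncapped setting. The arXiv source of Aziz and Ganguly (2021) contains a commented-out "strong individual rationality" axiom in the spirit of return 1, with no results about it. Aziz et al. (2022) study monetary contributions with quasi-linear utilities, and Brandt et al. (2023) study donors with Leontief preferences.

Much is known about fairness under funding targets. Kroer and Peters (2025) compute core outcomes for divisible projects with caps. For indivisible projects the core can be empty (Maly, 2023). It is non-empty in committee elections (Becker, Greger and Peters, 2026), and non-empty up to one project in participatory budgeting (Skowron, 2026). In these notions a deviating group gives up what the others fund, whereas our deviating donor keeps it.

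Bullinger et al. (2024) ask when abstention can help a voter in a committee election. There the voter takes no money with her, which corresponds to return 0. Peters (2018), Bei, Lu and Suksompong (2021), and Suzuki and Vollen (2024) prove impossibilities about misreported preferences in models with caps. Our agents report truthfully and choose only how much to pledge. We know of no earlier superconstant barrier for contribution incentives.

Several of our tools come from elsewhere. Inequality (2) is a *fingerprinting lemma*, a technique that goes back to Tardos (2008). Steinke and Ullman (2017) use it for private selection, and Peter, Tsfadia and Ullman (2024) use a prior that is uniform in log-odds, as we do. Our first rule resembles the cross-monotonic cost-sharing procedures of Moulin and Shenker (2001), with projects leaving the process instead of agents. The rounding is that of Shmoys and Tardos (1993). The core arguments follow the proportional-fairness approach of Fain, Goel and Munagala (2016).

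## 3 Participatory Funding Coordination

There is a set $C$ of $m$ projects with costs $w(c)>0$, and a finite set $N$ of agents. Agent $i$ has an approval set $A_i\subseteq C$ and pledges a budget $b_i\ge 0$. An agent with $b_i=0$ or $A_i=\emptyset$ is treated as absent. For any vector $v$ and index set $X$, we write $v(X)$ for the sum of the entries in $X$. Throughout, $H=1+\frac12+\dots+\frac1m$.

An *outcome* consists of a funding vector $s$ with $0\le s_c\le w(c)$, and charges $0\le x_i\le b_i$ with $x(N)=s(C)$. The utility of agent $i$ is $u_i(s)=s(A_i)$. We consider two models.

- In the **indivisible model** of Aziz and Ganguly, $s_c\in\{0,w(c)\}$. We identify $s$ with the set of funded projects.
- In the **divisible model**, every $s_c\in[0,w(c)]$ is allowed.

A *mechanism* maps each instance to an outcome or a lottery over outcomes. Agents evaluate lotteries by expected utility.

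Uncharged money gives no utility and is not spent again on the projects. One may think of it as going to a common pool, which is one of the readings offered by Aziz and Ganguly. If agents do spend refunds according to some protocol, then the mechanism followed by that protocol is itself a mechanism, and our impossibility applies to it.

**Example 1.** In the following indivisible instance, costs are in brackets and a plus sign denotes approval.

| | Budget | X (10) | Y (9) | Z (9) |
|---|---|---|---|---|
| Agent 1 | 10 | + | + | |
| Agent 2 | 10 | + | | + |

If only one agent takes part, the mechanism must fund X, or else she would rather buy it herself. The other agent can therefore reach utility 19 by staying out. Giving both agents utility 19 costs 28, and they have only 20.

This example loses only a constant factor, and it relies on indivisibility. We will see that the loss is unbounded in general and persists for divisible projects.

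## 4 Axiom Design

Let $g_i(s,\delta)$ be the utility that agent $i$ can add to $s$ by spending at most $\delta$ on her own. In the divisible model,
$$g_i(s,\delta)=\min\{\delta,\;w(A_i)-u_i(s)\}.$$
In the indivisible model, $g_i(s,\delta)$ is the largest value $w(T)\le\delta$ over sets $T$ of unfunded projects in $A_i$.

Our participation axiom is a property of mechanisms.

- **Return $\rho$.** Let $s$ be the outcome of an instance. Let $s'$ be the outcome when one agent $i$ lowers her pledge by $\delta\in(0,b_i]$. Then
$$\mathbb E\,u_i(s)\;\ge\;\mathbb E\big[u_i(s')+g_i(s',\rho\delta)\big].\tag{1}$$

Return 0 says that pledging more never hurts. Return 1 says that, given the approval sets, pledging everything is a dominant strategy.

We also use one axiom of Aziz and Ganguly, and relaxations of two others.

- **Implementability (IMP).** The charges can be divided among the projects so that each project $c$ receives $s_c$ and agents pay only for projects they approve. A lottery must satisfy this in every realization.
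- **$\alpha$-PROP.** If all agents of a group $G$ have approval set $T$ and $b(G)\ge\alpha\, w(T)$, then $T$ is fully funded with certainty.
- **$(\alpha,\beta)$-CORE.** There is no non-empty group $G$ and funding vector $t$ of the model with $t(C)\le b(G)/\alpha$ and $u_i(t)>\beta\,\mathbb E\,u_i(s)$ for all $i\in G$.

**Remark 1.** Suppose a sponsor lets the mechanism spend up to $\alpha b_i$ on behalf of an agent who pledges $b_i$. Rescaling the budgets shows that return 1 is achievable with this support if and only if return $1/\alpha$ is achievable without it.

## 5 Axioms: The Limit on Participation

We show that the budget constraint alone limits the return. The proof compares participants with outsiders in a random instance. While enough projects remain unfunded, each participant must be about one project ahead of an outsider. Yet $j$ participants together can be ahead by only about $m/\ln m$. Hence nearly all $m$ projects must be affordable once $j$ slightly exceeds $m/\ln m$.

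**Proposition 1.** *In either model, if a possibly randomized mechanism for $m$ unit-cost projects has return $\rho>0$, then*
$$\frac1\rho\;\ge\;\ln m-4\ln\ln m-O(1).$$
*This holds even if (1) is required only for instances with equal budgets and only for complete withdrawal.*

*Proof.* Let $m$ be large. Set $\varepsilon=1/\ln m$, $p^-=1/(\varepsilon^2m)$ and $p^+=\varepsilon^2$, so that $\varepsilon\le 1/6$ and $p^-<p^+$. Let $I$ be the interval from $\ln\frac{p^-}{1-p^-}$ to $\ln\frac{p^+}{1-p^+}$. Its length $\Lambda$ satisfies
$$\Lambda\ge\ln(p^+/p^-)=\ln m-4\ln\ln m.$$
Put
$$\theta=m/\Lambda,\qquad n_0=\lceil(1+3\varepsilon)\theta\rceil,\qquad n=n_0+\lceil2\varepsilon\theta\rceil.$$
We claim that $n/\rho>(1-\varepsilon)m$. Suppose otherwise.

*The random instance.* For each project $c$, draw $\tau_c$ independently and uniformly from $I$, and let $p_c=e^{\tau_c}/(1+e^{\tau_c})\in[p^-,p^+]$. There are $n$ potential agents, each with budget $1/\rho$. Given $\tau$, each agent approves each project $c$ independently with probability $p_c$.

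For $J\subseteq\{1,\dots,n\}$, let $s^J$ be the outcome when only the agents in $J$ pledge. Define
$$V(J)=\mathbb E\sum_{c}p_c\,s^J_c .$$
If $i\notin J$, then $A_i$ and $s^J$ are independent given $\tau$. So $V(J)=\mathbb E\,u_i(s^J)$ is the expected utility of an outsider. Since $d\tau_c=dp_c/(p_c(1-p_c))$,
$$0\le V(J)\le\frac m\Lambda\int_{p^-}^{p^+}\frac{dp}{1-p}\le2\varepsilon^2\theta .$$

*Participants cannot be far ahead.* Fix $J$ with $|J|=j$, and let $d_c$ be the number of agents in $J$ who approve $c$. Given $\tau$, a profile of the agents in $J$ has probability $\prod_c p_c^{d_c}(1-p_c)^{j-d_c}$. Differentiating with respect to $\tau_c$ multiplies this probability by $d_c-jp_c$. There are finitely many profiles and the mechanism does not see $\tau$, so
$$\frac{\partial}{\partial\tau_c}\,\mathbb E[s^J_c\mid\tau]=\mathbb E\big[(d_c-jp_c)\,s^J_c\mid\tau\big].$$
The function being differentiated takes values in $[0,1]$. Hence the average of its derivative over $\tau_c\in I$ is at most $1/\Lambda$. Averaging over the other coordinates and summing over $c$ gives
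$$\sum_{i\in J}\mathbb E\,u_i(s^J)=\mathbb E\sum_c d_c\,s_c^J\;\le\; j\,V(J)+\theta.\tag{2}$$

*Participants must be ahead.* Fix $i\in J$ and put $y_c=1-s_c^{J\setminus\{i\}}$. The total budget is at most $n/\rho\le(1-\varepsilon)m$, so $y(C)\ge\varepsilon m$ in every realization. In both models,
$$g_i(s^{J\setminus\{i\}},1)=\min\{1,y(A_i)\}\ge1-\prod_{c\in A_i}(1-y_c).$$
Given $\tau$ and $y$, the expectation of the right side over $A_i$ is
$$1-\prod_{c\in C}(1-p_cy_c)\ge1-e^{-p^-\varepsilon m}=1-e^{-1/\varepsilon}\ge1-\varepsilon.$$
Applying (1) with $\delta=1/\rho$ now yields
$$\mathbb E\,u_i(s^J)\ge V(J\setminus\{i\})+1-\varepsilon.\tag{3}$$

*Combining the bounds.* Let $V_j$ be the average of $V(J)$ over all sets of size $j$. Average (2) and (3) over these sets and over $i\in J$. The set $J\setminus\{i\}$ is then uniform among sets of size $j-1$, so
$$V_j\ge V_{j-1}+1-\varepsilon-\theta/j .$$
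For $j\ge n_0$ we have $\theta/j\le1/(1+3\varepsilon)\le1-2\varepsilon$, and so $V_j\ge V_{j-1}+\varepsilon$. There are more than $2\varepsilon\theta$ indices $j$ from $n_0$ to $n$. Thus $V_n>2\varepsilon^2\theta$, a contradiction.

This proves the claim. Since $n\le(1+5\varepsilon)\theta+2$, we obtain
$$\rho<\frac1{1-\varepsilon}\Big(\frac{1+5\varepsilon}{\Lambda}+\frac2m\Big).$$
Substituting $\varepsilon=1/\ln m$ and the bound on $\Lambda$ completes the proof. ∎

**Remark 2.** Knowing the preferences of absent agents does not help. Take a publicly known population with one agent $(i,A)$ for each $i\le n$ and $A\subseteq C$. Let the pledging agents be $(i,A_i)$ for $i\in J$. The proof is unchanged.

## 6 Aggregation Rules

### 6.1 Divisible projects

Our first rule spreads a fixed part of each budget over the agent's unfinished projects. When a project is completed, her offers to the others rise as though she had paid nothing for it.

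For $R\subseteq C$ and $c\in A_i\setminus R$, define the *offer*
$$o_{ic}(R)=\frac{b_i}{H\,|A_i\setminus R|}.$$
All other offers are zero.

- **HARM.** Start with $R=\emptyset$. While some $c\notin R$ has $\sum_i o_{ic}(R)\ge w(c)$, charge $w(c)$ to the agents in proportion to their offers and add $c$ to $R$. At the end, fund $R$ fully. Give every other project its final offers, charged to the agents who make them.

Write $R(b)$ and $o_{ic}(b)$ for the final set and the final offers under budgets $b$.

**Lemma 1.** *The set $R(b)$ does not depend on the order in which projects are added. If $b'\le b$ coordinatewise, then:*

1. *$R(b')\subseteq R(b)$;*
2. *$o_{ic}(b)\ge o_{ic}(b')$ for every $i$ and every $c\notin R(b)$;*
3. *if $A_i\not\subseteq R(b)$, then $\sum_{c\in A_i\setminus R(b)}\big(o_{ic}(b)-o_{ic}(b')\big)\ge(b_i-b_i')/H$.*

*Proof.* Call a set $Q$ *closed* if $\sum_i o_{ic}(Q)<w(c)$ for all $c\notin Q$. The procedure ends in a closed set. If the current set $R$ lies inside a closed set $Q$, then each $c\notin Q$ has
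$$\sum_io_{ic}(R)\le\sum_io_{ic}(Q)<w(c),$$
so the next project added also lies in $Q$. Thus $R(b)$ is the least closed set.

A set that is closed for $b$ is closed for $b'$, which proves part 1. For $c\in A_i\setminus R(b)$, part 1 gives
$$o_{ic}(b)-o_{ic}(b')\ge\frac{b_i-b'_i}{H\,|A_i\setminus R(b)|}.$$
Parts 2 and 3 follow. ∎

**Proposition 2.** *In the divisible model, HARM satisfies IMP and $H$-PROP, and has return $1/H$.*

*Proof.* Suppose one of agent $i$'s projects is completed while she has $k$ unfinished projects. She pays at most $b_i/(Hk)$ for it, and each value $k\le m$ occurs at most once. If some of her projects remain unfinished at the end, then $k=1$ did not occur, and her final offers total $b_i/H$. In either case she pays at most $(b_i/H)\sum_{k\le m}1/k=b_i$, and only for projects she approves.

Let $G$ and $T$ be as in $H$-PROP. If $T\not\subseteq R(b)$, the final offers of $G$ to $T\setminus R(b)$ total $b(G)/H\ge w(T)$. This contradicts the fact that $R(b)$ is closed.

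Now let agent $i$ lower her pledge by $\delta$. If $A_i\subseteq R(b)$, her full pledge gives her the largest possible utility, and (1) holds. Otherwise, by Lemma 1, the full pledge gives every project at least as much money, and gives $A_i\setminus R(b)$ at least $\delta/H$ more. ∎

Funding under HARM never decreases when a pledge is added. Projects can therefore be started while donors are still arriving, and the final funding does not depend on the order of arrival.

### 6.2 Indivisible projects

We would like to read partial funding as a probability of full funding. The following form of the Shmoys–Tardos rounding is proved in the appendix.

**Lemma 2.** *Let $y_{ic}\ge0$ satisfy $\sum_iy_{ic}\le w(c)$ for every $c$. One can compute in polynomial time a lottery that assigns each project to at most one agent, and assigns $c$ to $i$ with probability $y_{ic}/w(c)$. In every realization, the projects assigned to $i$ cost at most $\sum_cy_{ic}+\max\{w(c):y_{ic}>0\}$, where $\max\emptyset=0$.*

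To stay within budgets, we may round an offer only when the project is cheap relative to the agent's budget. Simply ignoring her expensive projects would break Lemma 1, because a larger pledge would admit new projects and dilute her earlier offers. We therefore give each part of a pledge its own fixed approval set. Let
$$\eta=\frac1{\sqrt{2H}+2},\qquad A_i(\sigma)=\{c\in A_i:w(c)\le\eta\sigma\}.$$

- **HARM-LOT.** Replace each agent $i$ by at most $m+1$ proxies. Her *pooling proxy* has approval set $A_i$ and budget $\eta b_i$. For each non-empty set $B$ of the form $A_i(\sigma)$, she has a *solo proxy* with approval set $B$. Its budget is $1-2\eta$ times the length of $\{\sigma\in(0,b_i]:A_i(\sigma)=B\}$.

  Run HARM on the proxies, and fund its final set $R$ with the charges it records for $R$. For $c\notin R$, let $y_{ic}$ be the total final offer of $i$'s solo proxies to $c$. Apply Lemma 2 to these offers, and let each agent buy the projects assigned to her.

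**Proposition 3.** *In the indivisible model, HARM-LOT satisfies IMP and $(H/\eta)$-PROP, and has return*
$$\rho=\frac1{(\sqrt H+\sqrt2)^2}=\frac{1-o(1)}{\ln m}.$$

*Proof.* The proxies of agent $i$ have total budget at most $(1-\eta)b_i$. By Proposition 2, this covers her charges for $R$ together with $\sum_cy_{ic}$. If $y_{ic}>0$ then $w(c)\le\eta b_i$, so rounding adds at most $\eta b_i$. This proves feasibility and IMP. Applying Proposition 2 to the pooling proxies gives $(H/\eta)$-PROP.

Let agent $i$ lower her pledge by $\delta$, and let $R$ be the final set under her full pledge. Every proxy's budget is non-decreasing in $b_i$. The expected funding of a project $c$ is $w(c)$ if it lies in the final set, and $\sum_jy_{jc}$ otherwise. So Lemma 1 gives $\mathbb E\,s_c\ge\mathbb E\,s'_c$ for every $c$.

With $\rho\delta$ to spend, the agent can buy only projects in $D=\{c\in A_i:w(c)\le\rho\delta\}$. If $D\subseteq R$, then
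$$\mathbb E\,u_i(s)-\mathbb E\,u_i(s')\ge w(D)-\mathbb E\,s'(D)\ge\mathbb E\,g_i(s',\rho\delta).$$

Suppose instead that $D\not\subseteq R$. Every $\sigma\in(b_i-\delta,b_i]$ with $\sigma\ge\rho\delta/\eta$ has $A_i(\sigma)\supseteq D$, so its solo proxy has an unfinished project. These values of $\sigma$ have total length at least $(1-\rho/\eta)\delta$. Summing part 3 of Lemma 1 over these proxies, and using parts 1 and 2 for all other funding, gives
$$\mathbb E\,u_i(s)-\mathbb E\,u_i(s')\ge\frac{(1-2\eta)(1-\rho/\eta)\,\delta}H=\rho\delta.$$
The equality holds because $\frac H{1-2\eta}+\frac1\eta=(\sqrt H+\sqrt2)^2=\frac1\rho$. Since $g_i(s',\rho\delta)\le\rho\delta$, inequality (1) follows. ∎

Propositions 1, 2 and 3 prove the theorem stated in the introduction.

### 6.3 Keeping the gains from coordination

HARM can miss a widely shared project when its supporters also approve many others. A Nash-type rule finds such projects, but it is not monotone. A larger pledge may move money from one of the donor's projects to another that HARM has already completed. We therefore smooth the Nash objective so that this movement is small.

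Let $r=1/H$ and $\lambda_i=b_i/(7H^2)$. Let $v$ be the unique maximizer of the strictly concave function
$$\Phi(v)=\sum_{i}\lambda_i\ln v(A_i)-\sum_c\frac{v_c^{1+r}}{1+r}\qquad\text{subject to }0\le v_c\le w(c)^{1/(1+r)},$$
where the first sum is over the agents present. Put $z_c=v_c^{1+r}$. The next lemma is proved in the appendix.

**Lemma 3.** *The funding vector $z$ has the following properties.*

1. *It is implementable with charges at most $\lambda_i$.*
2. *Every agent present has $z(A_i)>0$. If $z_c<w(c)$, then $\sum_{i:\,c\in A_i}\lambda_i/z(A_i)\le e$.*
3. *If agent $i$ lowers her pledge by $\delta$ and $z$ changes to $z'$, then $\sum_{c\in A_i}|z_c-z'_c|\le\delta/H$.*

Fix $\varepsilon\in(0,1/4)$.

- **HARM-NASH.** Let $h$ be the outcome of HARM for the budgets $(1-\varepsilon)b$. Return
$$s_c=h_c+\varepsilon z_c-\frac{\varepsilon z_ch_c}{w(c)}.$$

**Proposition 4.** *In the divisible model, HARM-NASH satisfies IMP and $(20H^2,2/\varepsilon)$-CORE, and has return $(1-3\varepsilon)/H$.*

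*Proof.* We have $\varepsilon z_c\le s_c\le\min\{w(c),\,h_c+\varepsilon z_c\}$. Adding the payments for $h$ and $\varepsilon z$, and scaling them down where necessary, proves IMP.

Let agent $i$ lower her pledge by $\delta$, and use primes for the resulting vectors. If $h$ funds $A_i$ fully, so does $s$, and (1) holds. Otherwise Lemma 1 gives $h\ge h'$ and $h(A_i)-h'(A_i)\ge(1-\varepsilon)\delta/H$. Moreover,
$$s_c-s'_c=(h_c-h'_c)\Big(1-\frac{\varepsilon z'_c}{w(c)}\Big)+\varepsilon(z_c-z'_c)\Big(1-\frac{h_c}{w(c)}\Big).$$
Summing over $A_i$ and using part 3 of Lemma 3 yields
$$u_i(s)-u_i(s')\ge\frac{(1-\varepsilon)^2\delta}H-\frac{\varepsilon\delta}H\ge\frac{(1-3\varepsilon)\delta}H.$$

For the core, suppose that $u_i(t)>(2/\varepsilon)u_i(s)$ for all $i$ in a non-empty group $G$. Then $t(A_i)>2z(A_i)$. Let $K=\{c:z_c=w(c)\}$. Since $t(A_i\cap K)\le z(A_i)$, we get $t(A_i\setminus K)>z(A_i)$. By part 2 of Lemma 3,
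$$\frac{b(G)}{7H^2}<\sum_{i\in G}\lambda_i\frac{t(A_i\setminus K)}{z(A_i)}\le e\,t(C).$$
As $7e<20$, this gives $t(C)>b(G)/(20H^2)$. ∎

**Remark 3.** The result extends to indivisible projects if every positive pledge must be at least $\max_cw(c)/\varepsilon$. Run HARM-NASH on the budgets $(1-\varepsilon)b$ and round its payments by Lemma 2. This respects the budgets and preserves expected utilities. The divisible $g_i$ is concave in $s$ and bounds the indivisible one, so rounding does not improve the outside option. The lottery therefore satisfies IMP and $(30H^2,2/\varepsilon)$-CORE, and has return $(1-4\varepsilon)/H$ among admissible pledges.

### 6.4 Small donors

If projects are indivisible and no donor can afford one alone, then (1) only asks that pledging more never hurts. A variant of Proportional Approval Voting that deducts the money spent achieves this deterministically.

Group the projects into cost classes $[a,2a)$, where $a$ is an integer power of two. Let $L$ be the number of non-empty classes.

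- **LOG.** From each class, with lower endpoint $a$, fund a subset $S_a$ that maximizes $\sum_i\frac{b_i}L\ln\big(2a+u_i(S_a)\big)-w(S_a)$.

**Proposition 5.** *In the indivisible model, LOG satisfies IMP and $(5L,2)$-CORE, and has return 0. It has return 1 on instances where no agent can afford an approved project alone.*

*Proof.* Let $S_a$ and $S_a'$ be the choices before and after agent $i$ lowers her pledge. Adding the two optimality inequalities gives $u_i(S_a)\ge u_i(S_a')$. Summing over the classes proves both claims about the return.

Removing $c\in S_a$ does not improve the objective, and $w(c)<2a$. Hence
$$w(c)\le\sum_{i:\,c\in A_i}\frac{b_i}L\cdot\frac{w(c)}{2a+u_i(S_a)-w(c)}\le\sum_{i:\,c\in A_i}\frac{b_i}L\cdot\frac{w(c)}{u_i(S_a)}.$$
Use the terms on the right, scaled down if necessary, as payments. Agent $i$ pays at most $b_i/L$ per class, which proves IMP.

Adding an unfunded project $c$ of the class does not improve the objective either. Since $\ln(1+x)\ge x\ln2$ on $[0,1]$,
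$$w(c)\ge\ln2\sum_{i:\,c\in A_i}\frac{b_i}L\cdot\frac{w(c)}{2a+u_i(S_a)}.\tag{4}$$
Let $S=\bigcup_aS_a$, and suppose $u_i(T)>2u_i(S)$ for all $i\in G$. Then $u_i(T\setminus S)>u_i(S)$. So for each $i\in G$ there is a class in which her utility from $T\setminus S$ exceeds $u_i(S_a)$. That utility is also at least $a$, so it exceeds one third of $2a+u_i(S_a)$. Summing (4) over $T\setminus S$ gives $w(T)>\frac{\ln2}{3L}\,b(G)>b(G)/(5L)$. ∎

Table 1 collects the guarantees.

| Rule | Projects | Lottery | Return | Fairness |
|---|---|---|---|---|
| Any mechanism | either model | allowed | at most $(1+o(1))/\ln m$ | none assumed |
| HARM | divisible | no | $1/H$ | $H$-PROP |
| HARM-LOT | indivisible | yes | $(\sqrt H+\sqrt2)^{-2}$ | $O(H^{3/2})$-PROP |
| HARM-NASH | divisible | no | $(1-3\varepsilon)/H$ | $(20H^2,2/\varepsilon)$-CORE |
| LOG | indivisible | no | 0; and 1 for small donors | $(5L,2)$-CORE |

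*Table 1. The limit and the four rules. Each rule satisfies IMP.*

## 7 Conclusions

Funding targets change what a platform can promise its donors. Without them, a pledged dollar can always be made worth a dollar spent independently. With them, the best promise is $(1+o(1))/\ln m$ dollars, and it can be kept using either lotteries or partial funding. The impossibility is asymptotic and does not determine the best return for small $m$.

Three questions remain open. First, what is the best return of a deterministic mechanism for indivisible projects? Proposition 1 applies, while funding every $c\in A_i$ with $w(c)\le b_i/m$ gives return only $1/m$. Second, can the minimum pledge in Remark 3 be removed? Third, is a return of order $1/\log m$ compatible with exact Pareto optimality, or with a constant approximation of the core?

## References

- H. Aziz, A. Bogomolnaia and H. Moulin (2019). Fair mixing: the case of dichotomous preferences. *EC*.
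- H. Aziz and A. Ganguly (2021). Participatory funding coordination: model, axioms and rules. *ADT*. arXiv:2101.11722.
- H. Aziz, S. Gujar, M. Padala, M. Suzuki and J. Vollen (2022). Coordinating monetary contributions in participatory budgeting. arXiv:2206.05966.
- P. Becker, M. Greger and D. Peters (2026). Existence of the core in approval-based committee elections. arXiv:2609.11912.
- X. Bei, X. Lu and W. Suksompong (2021). Truthful cake sharing. arXiv:2112.05632.
- F. Brandl, F. Brandt, M. Greger, D. Peters, C. Stricker and W. Suksompong (2022). Funding public projects: a case for the Nash product rule. *Journal of Mathematical Economics* 99. arXiv:2005.07997.
- F. Brandt, M. Greger, E. Segal-Halevi and W. Suksompong (2023). Coordinating charitable donations with Leontief preferences. arXiv:2305.10286.
- M. Bullinger, C. Dong, P. Lederer and C. Mehler (2024). Participation incentives in approval-based committee elections. *AAAI*.
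- B. Fain, A. Goel and K. Munagala (2016). The core of the participatory budgeting problem. *WINE*.
- C. Kroer and D. Peters (2025). Computing Lindahl equilibrium for public goods with and without funding caps. *EC*.
- J. Maly (2023). The core of an approval-based PB instance can be empty for nearly all cost-based satisfaction functions and for the share. arXiv:2311.06132.
- H. Moulin and S. Shenker (2001). Strategyproof sharing of submodular costs: budget balance versus efficiency. *Economic Theory* 18.
- N. Peter, E. Tsfadia and J. Ullman (2024). Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. *COLT*.
- D. Peters (2018). Proportionality and strategyproofness in multiwinner elections. *AAMAS*. Revised version: arXiv:2104.08594.
- D. Shmoys and É. Tardos (1993). An approximation algorithm for the generalized assignment problem. *Mathematical Programming* 62.
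- P. Skowron (2026). Core up-to-one for participatory budgeting with additive utilities. arXiv:2609.15928.
- T. Steinke and J. Ullman (2017). Tight lower bounds for differentially private selection. *FOCS*.
- M. Suzuki and J. Vollen (2024). Maximum flow is fair: a network flow approach to committee voting. arXiv:2406.14907.
- G. Tardos (2008). Optimal probabilistic fingerprint codes. *Journal of the ACM* 55.

## A Remaining Proofs

**Proof of Lemma 2.** For each agent $i$, list the positive fractions $y_{ic}/w(c)$ in order of non-increasing cost. Cut the list into consecutive *slots* of mass 1, splitting a fraction where necessary. The last slot may be lighter.

This gives a fractional matching between slots and projects. The bipartite matching polytope is integral, and a decomposition into a lottery over matchings can be computed in polynomial time. Assign each matched project to the owner of its slot. The probabilities are as claimed.

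The project in agent $i$'s first slot costs at most $\max\{w(c):y_{ic}>0\}$. The project in any later slot costs at most the mass-weighted average cost of the preceding slot. These averages sum to at most $\sum_cy_{ic}$. ∎

**Proof of Lemma 3.** Note that $0<r\le1$ and $m^r\le e$. The maximizer has $v(A_i)>0$ for every agent present, so $z(A_i)>0$ and $\Phi$ is differentiable at $v$. Let $\gamma_c=\sum_{i:\,c\in A_i}\lambda_i/v(A_i)$. By optimality, $\gamma_c\ge v_c^r$ if $z_c>0$, and $\gamma_c\le v_c^r$ if $z_c<w(c)$.

*Part 1.* Let agent $i$ pay $\lambda_iv_c/v(A_i)$ to each $c\in A_i$. She pays $\lambda_i$ in total, and project $c$ receives $\gamma_cv_c\ge z_c$. Scale down any excess.

*Part 2.* Suppose $z_c<w(c)$ and some agent approves $c$. Then $0<\gamma_c\le v_c^r$. For each such agent $i$, the power mean inequality gives
$$v_c^r\,v(A_i)\le v(A_i)^{1+r}\le m^rz(A_i)\le e\,z(A_i).$$
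Hence $\sum_{i:\,c\in A_i}\lambda_i/z(A_i)\le e\gamma_c/v_c^r\le e$.

*Part 3.* Let $\lambda'$, $\Phi'$ and $v'$ belong to the lower pledge. Put $A=A_i$ and $\Delta=\delta/(7H^2)$. Optimality gives
$$\nabla\Phi(v)\cdot(v-v')\ge0\ge\nabla\Phi'(v')\cdot(v-v').$$
Subtract the two expressions. For every agent $j$ present under the lower pledge, the term
$$\lambda'_j\Big(\frac1{v(A_j)}-\frac1{v'(A_j)}\Big)\big(v(A_j)-v'(A_j)\big)$$
is non-positive. Dropping these terms leaves
$$\sum_c\big(v_c^r-(v'_c)^r\big)(v_c-v'_c)\le\Delta\,\frac{v(A)-v'(A)}{v(A)}.\tag{5}$$
Every term on the left is non-negative, so $v(A)\ge v'(A)$.

Let $M_c=\max\{v_c,v'_c\}$ and $D_c=|v_c-v'_c|$. Then $M(A)\le2v(A)$. With sums over those $c\in A$ that have $M_c>0$, define
$$E=\sum M_c^{r-1}D_c^2,\qquad X=\sum M_c^{1-r},\qquad Y=\sum M_c^{1+r}.$$
Concavity of $x^r$ gives $|v_c^r-(v_c')^r|\ge rM_c^{r-1}D_c$. So (5) and the Cauchy–Schwarz inequality imply
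$$rE\le\frac{2\Delta\,D(A)}{M(A)}\le\frac{2\Delta\sqrt{EX}}{M(A)},\qquad\text{and hence}\qquad\sqrt E\le\frac{2\Delta\sqrt X}{r\,M(A)}.$$
Also $X\le m^rM(A)^{1-r}$ and $Y\le M(A)^{1+r}$, so $XY\le e\,M(A)^2$. Finally, $|z_c-z'_c|\le(1+r)M_c^rD_c\le2M_c^rD_c$. A second application of Cauchy–Schwarz gives
$$\sum_{c\in A}|z_c-z'_c|\le2\sqrt{EY}\le\frac{4\Delta\sqrt{XY}}{r\,M(A)}\le4\sqrt e\,H\Delta\le\frac\delta H,$$
because $4\sqrt e<7$. ∎
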